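# Directed connectivity from activity without timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the direction, sign and strength of synapses can be recovered from a covariance matrix that carries no timing information, even when almost all neurons are unrecorded. The setting is a stable recurrent network of $N$ smooth nonlinear neurons at equilibrium, driven by private noise. Synapses are independent and random, with about $K$ per neuron, each of size $K^{-1/2}$. The connection probability is small, but large enough that two cells share many recorded neighbors. Suppose that $n$ neurons are recorded in $4T$ independent windows, with $T\ge K\log^4N$. An explicit estimator then recovers every effective synapse among them once $n$ and $nT/N$ both exceed a large multiple of $K\log N$. In the worst case over the model class, no method does so when either is below a small multiple of $K\log N$.

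## Introduction

*A covariance is symmetric, but a synapse points one way.* The usual way to break the symmetry is to use time. Wakhloo and Mizera [1] recently put this approach on a general footing. For large spiking networks they derived the cross-spectrum

$$C=(I-V)^{-1}\Lambda\,(I-V)^{-\dagger},\tag{1}$$

where $V$ is the effective connectivity and $\Lambda$ is diagonal. At high frequency the direct connections dominate, and causality separates $V_{ij}$ from $V_{ji}$.

Spike counts and slow optical signals give access to (1) only near zero frequency. There it supplies $N(N+1)/2$ equations for $N^2$ unknowns, and an experiment sees a small corner of it. Can the wiring still be recovered?

In this Letter we show that it can, in random networks with a small connection probability. To test whether $j$ drives $i$, we pool the recorded neurons that are strongly correlated with $i$, using weights $s_l$ that carry the signs of those correlations. We find that

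$$\sum_{l\ne i,j}s_l\left(\frac{C_{li}C_{ij}}{C_{ii}}-C_{lj}\right)\simeq \text{const}_i\times V_{ij}\,C_{jj},\tag{2}$$

with a positive constant that can be estimated from the same data. The reverse synapse $V_{ji}$ drops out.

The unrecorded neurons and all indirect paths together produce a relative error of order $\sqrt{K/n}$. Thus the number of neurons one must record is set by the in-degree $K$, and it can be a vanishing fraction of the network.

We prove (2) at finite $N$, directly for nonlinear equilibrium networks and without assuming (1). The main text outlines the cavity argument. The Supplemental Material (SM) contains the full proof and a matching lower bound.

The closest earlier works are those of Pernice and Rotter [2] and Schiefer *et al.* [3]. They proposed reading direction from zero-frequency covariances by searching for a sparse factor of $C^{-1}$, and supported the proposal with simulations. Like Ref. [3], we exploit the classical fact that two causes become correlated when their common effect is held fixed [4].

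## Model

In one observation window, the activity $\psi_i$ and the recurrent input $\eta_i$ of neuron $i$ satisfy

$$\psi_i=\phi_i(\eta_i,\xi_i),\qquad \eta=J\psi,\qquad J_{ii}=0.\tag{3}$$

The $\xi_i$ are independent standard Gaussian vectors, drawn afresh in every window. The functions $\phi_i$ are unknown, may differ between cells, and do not depend on $J$. They are twice continuously differentiable, with gradient and Hessian bounded in norm by a constant $A\ge2$.

Brackets denote the noise average at fixed $J$. The covariance, mean gain and effective connectivity are

$$C=\langle\psi\psi^\top\rangle-\langle\psi\rangle\langle\psi\rangle^\top,\qquad \Sigma_i=\langle\partial_\eta\phi_i\rangle,\qquad V_{ij}=\Sigma_iJ_{ij}.$$

We record a fixed set $O$ of $n$ neurons. We write $f=n/N$ for the recorded fraction, $p=K/N$ for the connection probability, and $L=\log N$.

**Linear networks:** The choice $\phi_i=\Sigma_i\eta+\sqrt{\Lambda_{ii}}\,\xi$ gives exactly Eq. (1) at zero frequency.

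**Nonlinear networks:** A smooth transfer function with noise added to its input, its output or both gives a rate network at steady state. The gains then depend on the realized weights.

**Conditions on connections:** The off-diagonal weights are independent, and

$$|J_{ij}|\le A/\sqrt K,\qquad \mathbb E J_{ij}^2\le A/N.\tag{4}$$

The neurons fall into types with at least $N/A$ members each, and $\mathbb EJ_{ij}$ depends only on the types of $i$ and $j$. Every recorded neuron $i$ expects a fair share of strong recorded inputs:

$$\sum_{l\in O}\mathbb P\left(|J_{il}|\ge \frac1{A\sqrt K}\right)\ge \frac{np}{A}.\tag{5}$$

The basic example connects each ordered pair with probability $p$, with a weight of order $K^{-1/2}$ whose sign is set by the presynaptic type. Dale's law and the large mean weights of tight balance are therefore allowed. So is a dense background of weak synapses.

**Conditions on the network state:** Call a diagonal matrix $D$ admissible if each $D_{ii}$ is a value taken by $\partial_\eta\phi_i$. We say that the network is *stable* if:

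1. $\|J(I-DJ)^{-1}\|\le A$ for every admissible $D$, and the same holds after deleting any one neuron.
2. $|\langle\psi_i\rangle|\le A$ for all $i$, and $\Sigma_i,C_{ii}\ge1/A$ for recorded $i$.

By Hadamard's global inverse function theorem, the first condition gives (3) a unique solution. For linear neurons with gains of order one, it asks only for bounded resolvents, so the coupling need not be weak.

For nonlinear neurons, the first condition holds with a suitable $A$ if the slopes lie in $[0,1]$ and $\|J\|\le1-\delta$. It also holds if the slopes lie in $[\delta,1]$ and $J+J^\top\preceq2(1-\delta)I$, which permits arbitrarily strong uniform inhibition.

**Conditions on the recording:** We observe $4T$ independent windows and group them into pairs. A pair with activities $\psi^{(1)},\psi^{(2)}$ gives the unbiased estimate $\frac12(\psi^{(1)}-\psi^{(2)})(\psi^{(1)}-\psi^{(2)})^\top$ of $C$. Let $\check C$ and $\hat C$ be the averages over the first and the last $T$ pairs. The value $T=\infty$ means $\check C=\hat C=C$. We assume

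$$n\ge K,\qquad np^2\ge L^2,\qquad T\ge KL^4.\tag{6}$$

In the basic example, $np^2$ is the typical number of recorded inputs that two neurons share.

## Pooled covariance

Put $\theta=1/(2A^3)$. Let $\chi$ be the odd function that vanishes on $[0,\theta]$, equals $1$ on $[2\theta,\infty)$, and is linear in between. For a recorded target $i$, the pool weights are

$$s_l=\chi\big(\sqrt K\,\check C_{li}\big)\quad\text{for } l\in O\setminus\{i\},$$

and $s_l=0$ otherwise. For recorded $j\neq i$, define

$$P_{ij}=\frac1{f\sqrt K\,\hat C_{jj}}\sum_{l\ne j}s_l\left(\frac{\hat C_{li}\hat C_{ij}}{\hat C_{ii}}-\hat C_{lj}\right).\tag{7}$$

Computing all $P_{ij}$ takes $O(n^2T+n^3)$ operations and requires no matrix inversion or optimization.

**Theorem 1 (one synapse).** *For every $A$ there are $B$, $N_0$ and $p_0>0$ with the following property. Assume the conditions on neurons, connections and recording, with $N\ge N_0$ and $p\le p_0$. There are random factors $\gamma_i$, one per recorded neuron, such that for all recorded $i\ne j$ and all $1\le t\le10L$,*

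$$\frac1B\le\gamma_i\le B,\qquad |P_{ij}-\gamma_iV_{ij}|\le B\sqrt{\frac tn+\frac t{fT}}\tag{8}$$

*whenever the network is stable, except on an event of probability at most $2e^{-t}$. This remains true conditionally on any values of $J_{ij}$ and $J_{ji}$.*

In particular, comparing $|P_{ij}|$ with $|P_{ji}|$ orients a given strong one-way synapse once $n$ and $fT$ are large multiples of $K$.

**Calibration.** The factor $\gamma_i$ can be removed. Define

$$\hat\gamma_i^{\,2}=\frac{1}{f\sqrt K\,\hat C_{ii}}\sum_l s_l\hat C_{ll}P_{il},\qquad \hat V_{ij}=P_{ij}/\hat\gamma_i,\tag{9}$$

taking the positive root, and setting $\hat V_{ij}=0$ if there is none. The normalization $f\sqrt K$ cancels from $\hat V$, so the number of unrecorded neurons need not be known.

**Theorem 2 (all synapses).** *In the setting of Theorem 1, for every $\delta>0$ there is $B_\delta$, depending only on $A$ and $\delta$, such that the following holds. If $N\ge B_\delta$ and $\min(n,fT)\ge B_\delta K\log N$, then*

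$$\max_{i\ne j\in O}|\hat V_{ij}-V_{ij}|\le\delta/\sqrt K$$

*whenever the network is stable, except on an event of probability at most $N^{-7}$.*

If all nonzero weights have magnitude at least $1/(A\sqrt K)$, thresholding $\hat V$ therefore returns the exact signed, directed graph on $O$, reciprocal connections included. For example, $K=N^{3/4}$, $n=N^{4/5}$ and $T=N$ meet all size conditions for large $N$, while the recorded fraction tends to zero.

**Theorem 3 (limits of any method).** *There are absolute constants $A,g,b>0$ with the following property. Let $N$ be large, $L^2\le K\le N/4$, $8\le n\le N$ and $0<\nu\le g/\sqrt K$. There is an ensemble of linear networks, with noise variances in $[1,2]$ drawn independently of $J$, that meets the conditions on connections and is stable with probability $1-o(1)$. For every $T\le\infty$ it satisfies:*

*(a) Given that a designated recorded pair is joined by exactly one synapse, that synapse has magnitude in $[\nu,2\nu]$, and every method misjudges its direction with probability at least $b\exp[-\nu^2\min(n,fT)/b]$.*

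*(b) If $\nu=g/\sqrt K$, $np\ge N^{1/4}$ and $\min(n,fT)\le bK\log N$, then every estimator has $\max_{i\ne j\in O}|\hat V_{ij}-V_{ij}|\ge\nu/2$ with probability $1-o(1)$.*

The requirement $np\ge N^{1/4}$ follows from the first two conditions in (6). Within the range (6), the error scale in Theorem 1 and both thresholds in Theorem 2 are thus optimal over the model class, up to constants.

## Derivation

We outline the argument for exact covariances. Delete neuron $j$, and let $C^j$ and $R^j$ be the covariance and response matrices of the remaining network. Let $r_l=J_{jl}$ and $c_l=J_{lj}$ be the incoming and outgoing weights of $j$. Restoring $j$ gives

$$C_{\cdot j}\simeq\Sigma_j\,C^jr+C_{jj}\,R^jc.\tag{10}$$

The first term is what $j$ inherits from the network, and the second is what it injects. The matrices $C^j$ and $R^j$ contain every path through the other neurons, and they are independent of $r$ and $c$.

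**Cancellation.** The left side of (2) is $u\cdot C_{\cdot j}$, where $u=\kappa e_i-s$ and $\kappa$ is chosen so that $u\cdot\psi$ is uncorrelated with $\psi_i$. The pool barely changes when $j$ is deleted, so

$$u\cdot C_{\cdot j}\simeq\Sigma_j\sum_m(C^ju)_mJ_{jm}+C_{jj}\sum_m(R^{j\top}u)_mJ_{mj}.$$

The coefficient of $J_{ji}$ vanishes by the choice of $\kappa$. The coefficient of $J_{ij}$ collects a positive contribution of order $K^{-1/2}$ from each of the roughly $fK$ recorded inputs of $i$. A synapse $j\to i$ therefore produces a signal of order $f$.

**Background.** The terms with $m\ne i$ are independent given the rest of the network. Their total variance is of order $\|u\|^2/N\sim fp$. The ratio of background to signal is $\sqrt{fp}/f=\sqrt{K/n}$.

## Discussion

We have shown that recording more neurons than the in-degree can substitute for temporal resolution. The method of Ref. [1] needs only two neurons and no sparsity, but it needs fine timing. Other guarantees for point-process networks also use event times [5–7].

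Without timing, Refs. [2,3] minimize a nonconvex $\ell^1$ cost, and Ref. [3] reports reasonable numerical performance under partial observation. Causal discovery algorithms that allow cycles [8] or hidden variables [9] look for conditional independences. In our basic example with most neurons hidden, recorded pairs share many unrecorded inputs, so no recorded set separates them. Other results on cyclic linear models concern dimension and identifiability from exact covariances [10,11], or require non-Gaussian noise [12]. Orienting a causal link by pooling many weak instruments is familiar in genetics [13,14], where the instruments are known beforehand to be causes.

To our knowledge, three things are new here: (i) a polynomial-time, finite-sample recovery guarantee from one covariance matrix that allows feedback, unknown nonlinearities and a hidden majority together; (ii) the estimator (7), which selects its instruments from the recurrent network itself; and (iii) matching bounds on the numbers of neurons and windows. Equation (10) is a rigorous equilibrium counterpart of the cavity calculations in Refs. [1,15]. Its proof borrows the repeated Gaussian interpolation behind second-order Poincaré inequalities [16].

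The results have several limits.

- They concern the equilibrium model (3). Section SM.1.8 shows that they tolerate covariance errors of the order neglected in Ref. [1], but we do not prove them for point-process dynamics.
- Chaotic states, correlated weights, measurement noise and strong shared external inputs are not covered.
- Theorem 3 is a worst-case statement, and its ensemble uses weak background synapses. Particular ensembles may be easier.
- We have not evaluated the constants or run simulations.

---

# Supplemental Material

## SM.1 Cavity proof

### SM.1.1 Setup

The symbol $\lesssim$ hides constants that depend only on $A$, and $N$ is large. Unmarked norms are Euclidean or operator norms. From (6),

$$K\ge L\sqrt N,\qquad fK\ge N^{1/4},\qquad L/\sqrt K\le\sqrt{fp}.\tag{S1}$$

**Linearization.** At a given value of the noise, let $D=\operatorname{diag}(\partial_\eta\phi_m)$, and let $\Phi$ be block diagonal with blocks $\nabla_\xi\phi_m$. Put $G=(I-DJ)^{-1}$ and $H=(I-JD)^{-1}$. Then

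$$G=I+DJG,\quad H=I+JGD,\quad HJ=JG,\quad GD=DH,\quad\nabla\psi=G\Phi.$$

In a stable network all of these have norm $\lesssim1$, also after one deletion. Hence $a\cdot(\psi-\langle\psi\rangle)$ is sub-Gaussian with scale $\lesssim\|a\|$. The matrices $C$ and $R=\langle GD\rangle$ have norm $\lesssim1$.

We use the Gaussian covariance identity [17]. For smooth $X,Y$ with polynomially bounded gradients,

$$\operatorname{Cov}(X,Y)=\langle\nabla X(\xi)\cdot\nabla Y(\xi')\rangle.\tag{S2}$$

Here $\xi,\xi'$ are standard Gaussian with correlation $\rho$, and $\rho$ is uniform on $[0,1]$. Noise vectors inside brackets are called *auxiliary*. They are independent of the noise in the recorded windows.

**The good event.** A superscript $j$ refers to the network with neuron $j$ deleted and the same noise. Let $M$ be the matrix of type means, including its diagonal. Its entries are $\lesssim N^{-1/2}$. Let $\mathcal S$ be the event that:

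- the network is stable;
- $\|J-M\|\lesssim1$;
- every entry of $\hat C$, $\check C$ and each $\check C^j$ is within $1/(L\sqrt K)$ of its noise average.

An $N\times N$ matrix with independent centered entries bounded by $\beta$, and row and column variance sums at most $\sigma^2$, has norm at most $c_1\sigma+x$ except with probability $2Ne^{-c_2x^2/\beta^2}$, for absolute $c_1,c_2>0$ [18]. This handles the second item. Bernstein's inequality and $T\ge KL^4$ handle the third.

Thus $\mathcal S$ differs from the stable event by probability $O(N^{-11})$. We will discard further events of this probability a bounded number of times. On $\mathcal S$, every row and column of $J$ has norm $\lesssim1$.

**Moment notation.** Let $q\in[1,L]$. We write $Z\prec a$ if, for every integer $k\ge1$,

$$\Big(\mathbb E\big[\mathbf 1_{\mathcal S}\,\langle|Z/a|^k\rangle^{q}\big]\Big)^{1/(kq)}\le B_k,$$

where $B_k$ depends only on $k$ and $A$. The expectation is over $J$ and the recorded windows. We use four rules.

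1. The relation respects sums, products and auxiliary averages, by Hölder's inequality.
2. It suffices to prove the moment bound at each fixed value of the auxiliary noise, by Minkowski's inequality.
3. If $Z\prec a$ involves no auxiliary noise, then $|Z|\le eB_ka$ on $\mathcal S$, except with probability $e^{-kq}$.
4. If polynomially many such variables are $\prec a$ at $q=L$, their maximum is $\prec a$ for every $q$.

Note that $\psi_j\prec1$ when it is evaluated at auxiliary noise.

### SM.1.2 Concentration over one neuron's synapses

Fix $j$, with incoming weights $r$ and outgoing weights $c$. Through Sec. SM.1.5, the symbols $D,\Phi,G,H$ refer to the network without $j$, and $D^+,\Phi^+$ refer to the full network. A quantity is *$j$-free* if it depends only on $J^j$ and on noise.

Let $v$ be $r$ or $c$, and put $\mathring v=v-\mathbb Ev$. Let $a$ be a vector and $F$ a seminorm with $F(x)\le\lambda\|x\|$, both independent of $v$. Talagrand's convex concentration inequality and Bernstein's inequality [19] give, by (4),

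$$F(\mathring v)\prec\mathbb E_vF(\mathring v)+\lambda\sqrt{q/K},\tag{S3}$$

$$a\cdot\mathring v\prec\|a\|\sqrt{q/N}+\|a\|_\infty\,q/\sqrt K.\tag{S4}$$

Whenever we apply these, we first replace $\mathcal S$ by the larger, $j$-free event that the required bounds hold for the deleted network. This preserves independence.

Both inequalities survive if one coordinate of $v$ is prescribed, with means still computed from the unconditioned law. Resampling that coordinate changes the left sides by $\lesssim\lambda/\sqrt K$ and $\lesssim\|a\|_\infty/\sqrt K$. Prescribing two weights also changes $\|J-M\|$ by $o(1)$, and the number of strong inputs to a neuron by at most one. The whole proof therefore holds conditionally on the two weights of any one pair.

Call a vector $b$ *diffuse* if $b=Qv$, where $Q$ is a $j$-free square matrix with $\|Q\|\lesssim1$ and $\|Q\,\mathbb Ev\|\lesssim N^{-1/2}$.

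**Proposition 1.** *The vectors $G^\top r$ and $Hc$ are diffuse. So are their images under bounded $j$-free matrices, and the vectors $\alpha=C^jr$ and $\beta=R^jc$. If $b=Qv$ is diffuse and $a$ is independent of $v$, then*

$$a\cdot b\prec\|a\|\sqrt{q/K},\qquad\|b\|_\infty\prec\sqrt{L/K},\qquad\|b\|_4\prec K^{-1/4},\tag{S5}$$

$$\sum_m|a_m|\,b_m^2\prec\frac{\|a\|_1}N+\frac{q\|a\|_\infty}K\lesssim\frac{\|a\|}{\sqrt N}.\tag{S6}$$

*Proof.* The matrix $M^jG=J^jG-(J^j-M^j)G$ has norm $\lesssim1$. At least $N/A-1$ of its rows equal $(\mathbb Er)^\top G$, so $\|G^\top\mathbb Er\|\lesssim N^{-1/2}$. The columns of $HM^j$ give $\|H\,\mathbb Ec\|\lesssim N^{-1/2}$ in the same way.

These bounds survive multiplication by bounded matrices and auxiliary averaging. This covers $R^j=\langle DH\rangle$ and, by (S2), $C^j=\langle G\Phi\Phi'^\top G'^\top\rangle$. Primes denote evaluation at $\xi'$.

Now apply (S3) to three seminorms.

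- For $F(x)=|a\cdot Qx|$, the mean is $\lesssim\|a\|/\sqrt N$. Taking coordinate vectors for $a$, with $q=L$ and the noise fixed, also bounds $\|b\|_\infty$.
- For $F(x)=\|Qx\|_4$, use $\mathbb E(Q\mathring v)_m^4\lesssim1/(KN)$.
- For $F(x)^2=\sum_m|a_m|(Qx)_m^2$, use $\mathbb EF^2\lesssim\|a\|_1/N$ and $\lambda^2\lesssim\|a\|_\infty$.

In each case $F(\mathbb Ev)$ is within the stated bound. The last inequality in (S6) uses (S1). ∎

### SM.1.3 Adding a neuron

Put $w=Hc$. On the neurons other than $j$, put $\Delta\psi=\psi-\psi^j$ and $\Delta\eta=\eta-\eta^j$. Then $\Delta\eta=J^j\Delta\psi+c\psi_j$ and $w=J^jDw+c$.

**Proposition 2.** *On $\mathcal S$,*

$$\|\Delta\eta-w\psi_j\|\lesssim\|w\|_4^2\,\psi_j^2.\tag{S7}$$

*For every $u$ independent of $c$,*

$$u\cdot\Delta\psi-(u\cdot Dw)\psi_j\prec\|u\|/\sqrt N.\tag{S8}$$

*Moreover, $r\cdot Dw$ and $\eta_j-r\cdot\psi^j$ are both $\prec\sqrt{q/N}$.*

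*Proof.* Let $d=\Delta\eta-w\psi_j$. Use Taylor's theorem between $\eta^j$ and $\eta^j+w\psi_j$, and the mean value theorem from there to $\eta$. This gives

$$\Delta\psi=Dw\psi_j+\tau+\bar Dd,\qquad|\tau_m|\le Aw_m^2\psi_j^2,$$

with $\bar D$ admissible. Hence $d=J^j(\tau+\bar Dd)$, that is, $d=J^j(I-\bar DJ^j)^{-1}\tau$. Stability gives (S7).

Next write $\Delta\psi=D\Delta\eta+\bar\tau$, where $|\bar\tau_m|\le A\Delta\eta_m^2$. Solving gives $\Delta\psi=Dw\psi_j+G\bar\tau$. With $a=G^\top u$,

$$|u\cdot G\bar\tau|\lesssim\psi_j^2\sum_m|a_m|w_m^2+\|a\|\,\|d\|^2\prec\|u\|\big(N^{-1/2}+K^{-1}\big).$$

This proves (S8).

Finally, $|\mathbb Er\cdot Dw|=|G^\top\mathbb Er\cdot Dc|\lesssim N^{-1/2}$. By (S4), (S5) and (S1),

$$\mathring r\cdot Dw\prec\sqrt{q/N}+q\sqrt L/K\lesssim\sqrt{q/N}.$$

Since $\eta_j-r\cdot\psi^j=r\cdot\Delta\psi$, the last claim follows from (S8) with $u=r$. ∎

Combining (S5)–(S7), we obtain for $j$-free $a$

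$$\|\Delta\eta\|_\infty\prec\sqrt{L/K},\qquad\Big(\sum_ma_m^2\Delta\eta_m^2\Big)^{1/2}\prec\|a\|\sqrt{q/K}.\tag{S9}$$

### SM.1.4 Cavity formulae

In this section and the next, columns of $C$ and $R$ are restricted to indices other than $j$.

**Proposition 3.** *We have*

$$C_{\cdot j}=\Sigma_j\alpha+C_{jj}\beta+\epsilon+\epsilon',\tag{S10}$$

*where $\|\epsilon'\|\prec\sqrt{q/N}$, and $u\cdot\epsilon\prec\|u\|/\sqrt N$ for every $j$-free $u$ that involves no auxiliary noise. Moreover,*

$$\|R_{\cdot j}-\Sigma_j\beta\|+|R_{jj}-\Sigma_j|\prec\sqrt{L/K}.\tag{S11}$$

*Proof.* Let $\tilde\psi$ and $\tilde D$ be the values of $\phi_j$ and $\partial_\eta\phi_j$ at $(r\cdot\psi^j,\xi_j)$. By Proposition 2, they differ from $\psi_j$ and $D_j^+$ by $\prec\sqrt{q/N}$.

*Derivatives.* When the noise moves in a direction $x$, the argument of $\phi_m$ in the deleted network moves at speed at most

$$\ell_m(x)=|(J^jG\Phi x)_m|+|x_m|,\qquad\text{and}\qquad\|\ell(x)\|\lesssim\|x\|.$$

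Differentiating $Dw=GDc$ once and (3) twice gives

$$\partial_x(Dw)=G\dot Dw,\qquad|\dot D_m|\lesssim\ell_m(x),\tag{S12}$$

$$\big|\nabla^2(a\cdot\psi^j)[x,y]\big|\lesssim\sum_m|(G^\top a)_m|\,\ell_m(x)\,\ell_m(y).\tag{S13}$$

Let $x'=\nabla(r\cdot\psi^j)(\xi')=\Phi'^\top G'^\top r$. At whatever noise value $\ell$ is evaluated, $\ell_m(x')\lesssim|b_m|+|b'_m|$ for two diffuse vectors $b,b'$.

If $X$ is a function of $(r\cdot\psi^j,\xi_j)$, and $Z$ does not depend on $\xi_j$, then (S2) reads

$$\operatorname{Cov}(Z,X)=\big\langle\partial_1X(\xi')\,\partial_{x'}Z(\xi)\big\rangle,\tag{S14}$$

where $\partial_1$ differentiates in the first argument.

*Covariance.* Split

$$C_{\cdot j}=\operatorname{Cov}(\psi^j,\tilde\psi)+\operatorname{Cov}(\psi^j,\psi_j-\tilde\psi)+\operatorname{Cov}(\Delta\psi,\psi_j).$$

Since $\|C^j\|\lesssim1$, the middle term has norm $\prec\sqrt{q/N}$. We put it in $\epsilon'$.

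For the last term, let $Z=u\cdot Dw$, so that $\langle Z\rangle=u\cdot\beta$. By (S8), up to an error $\prec\|u\|/\sqrt N$,

$$\operatorname{Cov}(u\cdot\Delta\psi,\psi_j)=C_{jj}\,u\cdot\beta+\operatorname{Cov}\big(Z,\psi_j^2-\langle\psi_j\rangle\psi_j\big).$$

Because $Z\prec\|u\|\sqrt{q/K}$, replacing the second argument by $X=\tilde\psi^2-\langle\psi_j\rangle\tilde\psi$ costs $\prec\|u\|q/\sqrt{KN}\le\|u\|/\sqrt N$. We have $\partial_1X\prec1$. By (S12) and (S6),

$$|\partial_{x'}Z|\lesssim\sum_m|(G^\top u)_m|\big(\ell_m(x')^2+w_m^2\big)\prec\|u\|/\sqrt N.$$

So (S14) gives $\operatorname{Cov}(Z,X)\prec\|u\|/\sqrt N$.

For the first term, (S2) gives $\operatorname{Cov}(u\cdot\psi^j,\tilde\psi)=\langle\tilde D(\xi')Z_1(\xi')\rangle$. Here $Z_1(\xi')$ is the average of $\nabla(u\cdot\psi^j)(\xi)\cdot x'$ over $\rho$ and an independent Gaussian $\xi^\circ$, with $\xi=\rho\xi'+\sqrt{1-\rho^2}\,\xi^\circ$. By (S2) again, $\langle Z_1\rangle=u\cdot\alpha$.

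Apply (S14) to $\operatorname{Cov}(Z_1,\tilde D)$, and call the new direction $x''$. The derivative $\partial_{x''}Z_1$ is an average of

$$\rho\,\nabla^2(u\cdot\psi^j)(\xi)[x'',x']+\nabla^2(r\cdot\psi^j)(\xi')\big[x'',\nabla(u\cdot\psi^j)(\xi)\big].$$

By (S13), each term is bounded by a constant number of sums $\sum_m|a_mb_mb'_m|$. In each sum, $a$ is $j$-free with $\|a\|\lesssim\|u\|$, and $b,b'$ are diffuse. By (S6), each sum is $\prec\|u\|/\sqrt N$.

The first term is therefore $\langle\tilde D\rangle\,u\cdot\alpha$, up to an error of this size. Putting $(\langle\tilde D\rangle-\Sigma_j)\alpha$ in $\epsilon'$ proves (S10).

*Response.* The full $j$th column of $R$ is $\langle\delta\rangle$, where $(I-D^+J)\delta=D_j^+e_j$. Consider the trial vector with $j$th entry $D_j^+$ and remaining entries $D_j^+Dw$.

Its residual in this equation is $D_j^+(D_m-D_m^+)w_m$ at $m\ne j$, and $-(D_j^+)^2\,r\cdot Dw$ at $j$. By (S9), Proposition 2 and stability, it differs from $\delta$ by $\prec\sqrt{L/K}$ in norm.

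It remains to bound $\langle D_j^+Dw\rangle-\Sigma_j\beta=\operatorname{Cov}(Dw,D_j^+)$. Replacing $D_j^+$ by $\tilde D$ costs $\prec\sqrt{q/N}$. Then (S14) and (S12) bound the norm by a constant times $\langle\|w\|_\infty\rangle\prec\sqrt{L/K}$. ∎

Rule 4 gives $\|\epsilon\|_\infty\prec N^{-1/2}$. With Proposition 1, we get for $j$-free sets $U\not\ni j$, and for $u$ as above,

$$\|C_{Uj}\|\prec\sqrt{|U|/N}+\sqrt{q/K},\qquad|u\cdot C_{\cdot j}|+|u\cdot R_{\cdot j}|\prec\|u\|\sqrt{L/K}.\tag{S15}$$

In particular, the largest off-diagonal entry of $C$ or $R$ is $\prec\sqrt{L/K}$.

### SM.1.5 Removing a neuron

**Proposition 4.** *For $m\ne j$,*

$$\|C_{\cdot m}-C^j_{\cdot m}\|+\|R_{\cdot m}-R^j_{\cdot m}\|\prec\sqrt{q/K}.$$

*Proof.* Take $j$-free perturbations $h$ of the input and $x$ of the noise, both vanishing at $j$. The linear responses of the two networks are

$$\delta=(I-D^+J)^{-1}(D^+h+\Phi^+x),\qquad\delta^j=G(Dh+\Phi x).$$

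Extend $\delta^j$ by zero at $j$. The vector $(I-D^+J)(\delta-\delta^j)$ has $j$th entry $D_j^+\,G^\top r\cdot(Dh+\Phi x)$. Its entry at $l\ne j$ is

$$(D_l^+-D_l)(h+J^j\delta^j)_l+(\Phi_l^+-\Phi_l)x_l.$$

This is $\lesssim|\Delta\eta_l|a_l$, for a $j$-free vector $a$ with $\|a\|\lesssim\|h\|+\|x\|$. By (S5), (S9) and stability,

$$\|\delta-\delta^j\|\prec(\|h\|+\|x\|)\sqrt{q/K}.\tag{S16}$$

Taking $h=e_m$ and $x=0$ proves the claim for $R$.

For $C$, write

$$C_{\cdot m}-C^j_{\cdot m}=\operatorname{Cov}(\psi,\Delta\psi_m)+\operatorname{Cov}(\Delta\psi,\psi_m^j).$$

The first term has norm $\lesssim\langle\Delta\eta_m^2\rangle^{1/2}\prec\sqrt{q/K}$. For the second, use (S2), and then (S16) with $h=0$ and $x=\nabla\psi_m^j(\xi')$. ∎

We now shrink $\mathcal S$ so that all differences $C^j_{ll}-C_{ll}$, and all off-diagonal entries of $C,R,C^j,R^j$, are $\lesssim\sqrt{L/K}$. All variances that appear in denominators below are then at least $1/(2A)$.

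### SM.1.6 The pool and the cancellation

Fix a recorded target $i$. For any $j\ne i$, recorded or not, let $s^j$ be the pool computed from $\check C^j$, with $s_j^j=0$. Define

$$U=\big\{l\in O\setminus\{i,j\}:\ |C^j_{li}|>\theta/(2\sqrt K)\big\}.$$

Both $s^j$ and $U$ are $j$-free.

**Proposition 5.** *On $\mathcal S$, the vector $s^j$ is supported in $U$. Moreover,*

$$|U|\prec fK,\qquad|\operatorname{supp}s\setminus U|\prec q,\qquad\|s-s^j\|\prec\sqrt q.$$

*Proof.* On $\mathcal S$ the sampling errors are below $\theta/(4\sqrt K)$, which gives the support claim.

By (S15), applied to neuron $i$, we have $\|C_{O\setminus i,\,i}\|\prec\sqrt f$. Proposition 4 transfers this bound to $C^j$. Hence $|U|\prec fK$.

If $l\in\operatorname{supp}s\setminus U$ and $l\ne j$, then $|C_{li}-C^j_{li}|\ge\theta/(4\sqrt K)$. By Proposition 4, the number of such $l$ is $\prec q$. Together with $j$, these indices contribute $\prec\sqrt q$ to $\|s-s^j\|$.

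It remains to compare the pools on $U$. Given $J$, the quantity

$$(\check C_{li}-\check C^j_{li})-(C_{li}-C^j_{li})\tag{S17}$$

is an average of $T$ independent centered terms. Before centering, each term is a sum of products of two factors. One is a difference of activities between two windows, and the other is a value of $\Delta\psi_l$ or $\Delta\psi_i$.

Take moments of order $O(L)$ jointly over $J$ and the windows, keeping only the restrictions that $\mathcal S$ places on $J$. The first factor has norm $\lesssim\sqrt L$. By (S7),

$$|\Delta\psi_l|\lesssim|w_l\psi_j|+\|w\|_4^2\psi_j^2,$$

so the second has norm $\lesssim L/\sqrt K$.

By the Marcinkiewicz–Zygmund inequality [19], averaging $T$ independent centered copies multiplies a norm of order $k\ge2$ by at most a constant times $\sqrt{k/T}$. Thus (S17) is $\prec L^2/\sqrt{KT}\le1/K$, uniformly in $l$. Since $\chi$ is Lipschitz,

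$$\|(s-s^j)_U\|\prec\sqrt K\big(\sqrt{q/K}+\sqrt{fK}/K\big)\lesssim\sqrt q.\qquad∎$$

In particular, $\|s\|_1\prec fK$ and $\|s\|,\|s^j\|\prec\sqrt{fK}$. Define

$$\kappa=\frac{s\cdot C_{\cdot i}}{C_{ii}},\qquad\zeta_i=\kappa R_{ii}-s\cdot R_{\cdot i},\qquad\gamma_i=\frac{\zeta_i}{\Sigma_if\sqrt K}.$$

None of these depends on $j$. By Cauchy–Schwarz, $\kappa\prec f\sqrt K$ and $\zeta_i\prec\sqrt{fK}$.

**Proposition 6.** *For recorded $j\ne i$,*

$$P_{ij}-\gamma_iV_{ij}\prec\sqrt{q/n}+\sqrt{q/(fT)}.$$

*Proof.* Let $\hat Y$ be the sum in (7). Let $Y$ be the same sum with $C$ in place of $\hat C$.

*Step 1: make the pool $j$-free.* Put

$$\kappa^j=s^j\cdot C^j_{\cdot i}/C^j_{ii},\qquad u=\kappa^je_i-s^j.$$

Propositions 4 and 5 give $\kappa-\kappa^j\prec\sqrt q$ and $\|u\|\prec\sqrt{fK}$. Omitting the term $l=j$ from $\kappa$ changes it by $\lesssim1$. Splitting $s-s^j$ into its parts on and off $U$, we get

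$$Y-u\cdot C_{\cdot j}\prec\sqrt{qL/K}+\sqrt q\,\big(\sqrt{fp}+\sqrt{q/K}\big)+q\sqrt{L/K}.$$

The middle term uses (S15) for $\|C_{Uj}\|$. By (S1), the right side is $\lesssim\sqrt{qfp}$.

Set $y=C^ju$ and $z=R^{j\top}u$. Since $\|u\|\sqrt{q/N}\prec\sqrt{qfp}$, Proposition 3 gives

$$Y-\Sigma_j\,y\cdot r-C_{jj}\,z\cdot c\prec\sqrt{qfp}.\tag{S18}$$

*Step 2: the coordinate $i$.* By construction, $y_i=0$. Proposition 4 and the bound $\|u-(\kappa e_i-s)\|\prec\sqrt q$ give $z_i-\zeta_i\prec\sqrt q$. Since $c_i=J_{ij}$,

$$z_ic_i-\zeta_iJ_{ij}\prec\sqrt{q/K}\le\sqrt{qfp}.$$

*Step 3: no other coordinate is large.* Let $m\notin\{i,j\}$. By Proposition 4, $y_m-u\cdot C_{\cdot m}\prec\sqrt{fL}$. Now use the pool $s^m$, computed without neuron $m$:

$$u\cdot C_{\cdot m}=\kappa^jC_{im}-s^m\cdot C_{\cdot m}-(s^j-s^m)\cdot C_{\cdot m}.$$

The first term is $\prec\sqrt{fL}$. So is the second, by (S15) for neuron $m$, because $s^m$ is $m$-free. The third is $\prec\sqrt L$, by Proposition 5 and $\|C\|\lesssim1$.

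The same argument applies with $R$ in place of $C$. Hence

$$\max_{m\ne i,j}\big(|y_m|+|z_m|\big)\prec\sqrt L.$$

*Step 4: sum the other synapses.* Consider $\sum_{m\ne i}y_mr_m$ and $\sum_{m\ne i}z_mc_m$. Their means over $r$ and $c$ are $\lesssim\|u\|/\sqrt N$, by Proposition 1 and $|\mathbb Ec_i|\lesssim N^{-1/2}$. By (S4) and Step 3, their fluctuations are

$$\prec\sqrt{fK}\sqrt{q/N}+q\sqrt{L/K}\lesssim\sqrt{qfp}.$$

Together with (S18) and Step 2, this gives

$$Y-C_{jj}\zeta_iJ_{ij}\prec\sqrt{qfp}.$$

*Step 5: sampling.* Given $J$, the matrix $\hat C$ is independent of $s$. For vectors $a,b$ independent of $\hat C$, Bernstein's inequality gives $a^\top(\hat C-C)b\prec\|a\|\|b\|\sqrt{q/T}$. Therefore $\hat Y-Y$ and $(\hat C_{jj}-C_{jj})\zeta_iJ_{ij}$ are both $\prec\sqrt{qfK/T}$.

Dividing by $f\sqrt K\,\hat C_{jj}$ and using $p/(fK)=1/n$ finishes the proof. ∎

### SM.1.7 Size of the signal

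**Proposition 7.** *Let*

$$\gamma_i^\circ=\frac1{f\sqrt K\,C_{ii}}\sum_ls_lC_{ll}V_{il}.$$

*If $p_0$ is small enough, then on $\mathcal S$, except with probability $O(N^{-11})$,*

$$|\gamma_i-\gamma_i^\circ|\lesssim p^{1/4}+1/L,\qquad1\lesssim\gamma_i^\circ\lesssim1.$$

*Proof.* We use the cavity of neuron $i$, so now $r_l=J_{il}$ and $c_l=J_{li}$. Take $q=L$ and use Rule 3 throughout. Write

$$\alpha_l=C^i_{ll}r_l+a_l,\qquad\beta_l=R^i_{ll}c_l+b_l.$$

*The remainders are small on small sets.* The vectors $a$ and $b$ are obtained from $r$ and $c$ by applying the off-diagonal parts of $C^i$ and $R^i$. These are bounded $i$-free matrices with entries $\lesssim\sqrt{L/K}$.

The means of $a_l$ and $b_l$ are $\lesssim N^{-1/2}$, by Proposition 1. Their centered fourth moments are $\lesssim N^{-2}+L/(K^2N)\lesssim N^{-2}$. Let $d_l=|a_l|+|b_l|+|\epsilon_l|+|\epsilon'_l|$. Then (S3), Proposition 3 and (S1) give

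$$\|d_{O\setminus i}\|_4\lesssim n^{1/4}N^{-1/2}+\sqrt{L/K}\lesssim(fp/K)^{1/4}.$$

Define ideal pool weights $\tilde s_l=\chi(\sqrt K\,C_{ll}V_{il})$ on $O\setminus\{i\}$. Let $W=\operatorname{supp}s\cup\operatorname{supp}\tilde s$. By (S3), $\|r_O\|^2\lesssim f$, so $|W|\lesssim fK$. Hölder's inequality gives

$$\sum_{l\in W}d_l\lesssim f\sqrt K\,p^{1/4}.\tag{S19}$$

*Reciprocal connections contribute little.* Apply (S3) in $c$, at fixed $r$. This gives

$$\sum_{l\in O}r_l^2c_l^2\lesssim f/N+L/K^2\lesssim f/N.$$

By Cauchy–Schwarz,

$$\sqrt K\sum_{l\in W}|r_lc_l|\lesssim f\sqrt K\,\sqrt p.\tag{S20}$$

*First claim.* By (S11), $\zeta_i=\Sigma_i(\kappa-s\cdot\beta)+O(\sqrt{fL})$. By (S10),

$$C_{ii}(\kappa-s\cdot\beta)=\Sigma_i\,s\cdot\alpha+s\cdot(\epsilon+\epsilon').$$

Insert $\alpha_l=C^i_{ll}r_l+a_l$ and $C^i_{ll}=C_{ll}+O(\sqrt{L/K})$. The first claim follows from (S19) and (S1).

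*Second claim.* The upper bound follows from $|W|\lesssim fK$ and (4). For the lower bound, (S10) and the definition of $\mathcal S$ give

$$|\check C_{li}-C_{ll}V_{il}|\lesssim d_l+|c_l|+1/(L\sqrt K).$$

Since $\chi$ is Lipschitz and $|r_l|\le A/\sqrt K$, Eqs. (S19) and (S20) imply

$$\sum_l|s_l-\tilde s_l|\,|r_l|\lesssim f\sqrt K\,\big(p^{1/4}+1/L\big).$$

So it suffices to show that $\sum_l\tilde s_lC_{ll}V_{il}\gtrsim f\sqrt K$.

Every term of this sum is nonnegative. Each recorded $l$ with $|J_{il}|\ge1/(A\sqrt K)$ has $|\tilde s_l|=1$, and contributes at least $A^{-3}/\sqrt K$. By (5) and Chernoff's bound, there are at least $fK/(2A)$ such $l$, except with probability $O(N^{-11})$. ∎

*Proof of Theorem 1.* Proposition 7 bounds $\gamma_i$ above and below, for small $p_0$ and large $N_0$. Apply Rule 3 to Proposition 6, with $k=10$ and $q=\max(1,t/10)$. This gives the error bound except with probability $e^{-t}$. The discarded events have total probability at most $N^{-10}\le e^{-t}$. The conditional version was justified in Sec. SM.1.2. ∎

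*Proof of Theorem 2.* Put $\varepsilon=\sqrt{KL/\min(n,fT)}\le B_\delta^{-1/2}$. Take $t=10L$ and a union bound over pairs. Except with probability $N^{-7}$, a stable network satisfies

$$|P_{ij}-\gamma_iV_{ij}|\lesssim\varepsilon/\sqrt K$$

for all recorded pairs, together with the bounds of $\mathcal S$, Proposition 7 and $\|s\|_1\lesssim fK$ for all targets.

Substituting into (9) gives $\hat\gamma_i^{\,2}=\gamma_i\gamma_i^\circ+O(\varepsilon+1/L)$. Therefore

$$\sqrt K\,|\hat V_{ij}-V_{ij}|\lesssim\varepsilon+p^{1/4}+1/L.$$

Since $p\le K/n\le\varepsilon^2$, the left side is at most $\delta$ when $B_\delta$ is large. ∎

### SM.1.8 Errors in the covariance

**Proposition 8.** *Theorems 1 and 2 remain true if $\check C$ and $\hat C$ are each perturbed by an arbitrary symmetric matrix $E$ with*

$$|E_{lm}|\le A\big[(nK)^{-1/2}+J_{lm}^2+J_{ml}^2\big]\quad(l\ne m),\qquad|E_{ll}|\le A/\sqrt K.$$

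*Proof.* Keep the unperturbed definition of $s^j$. The off-diagonal errors are $\lesssim1/K$, which is within the errors already allowed for $\check C$ in Propositions 5 and 7.

In Proposition 6, the errors in $\hat C_{li}$, $\hat C_{ij}$, $\hat C_{ii}$ and $\hat C_{jj}$ contribute $\prec\sqrt{L/K}\le\sqrt{fp}$ to Step 5. For the remaining term, (S3) and Proposition 5 give

$$\sum_{l\ne j}|s_lE_{lj}|\lesssim\frac{\|s\|_1}{\sqrt{nK}}+\|r_U\|^2+\|c_U\|^2+\frac{|\operatorname{supp}s\setminus U|}K\prec\sqrt{fp}.$$

In (9), the diagonal errors are absorbed by the term $O(1/L)$. ∎

## SM.2 Limits of the inverse problem

We now prove Theorem 3. Implied constants in this section are absolute.

**The ensemble.** Take $\psi_i=\eta_i+\sqrt{\Lambda_i}\,\xi_i$, with the $\Lambda_i$ independent and uniform on $[1,2]$. Then $V=J$. Divide $O$ into $\lfloor n/4\rfloor$ pairs and a *core* of at least $n/2$ neurons. All weights are independent.

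- Each recorded neuron receives from each other core neuron a weight $g(\sigma/\sqrt K+\upsilon/\sqrt N)$. Here $\sigma=\pm1$ with probability $p/2$ each and is otherwise zero, and $\upsilon$ is independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.
- Within a pair, each of the two synapses is present with probability $p$. It has a fair sign, and its magnitude is uniform on $[\nu,2\nu]$.
- All other weights vanish.

All means are zero, and (4) and (5) hold for a suitable $A$. For small $g$, the norm bound of Sec. SM.1.1 gives $\|J\|\le1/2$ with probability $1-o(1)$, and the network is then stable.

Revealing information can only help a method. Reveal the core's parameters and, if $T<\infty$, its activities $y_t$ in all windows. Also reveal which pairs have exactly one synapse, and the signs of those synapses.

With probability at least $1-1/n-o(1)$, the core's weight matrix has norm at most $1/2$ and $\sum_t\|y_t\|^2\lesssim nT$. The second statement follows from Chebyshev's inequality. We work on this event. Given what has been revealed, different pairs are independent, and each direction is a fair coin.

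**One pair.** Consider a pair $\{i,j\}$ with one positive synapse; the negative case is symmetric. Let $r_i,r_j$ be its incoming weights from the core. Given the parameters and $y_t$, the vector $(\psi_j,\psi_i)$ is Gaussian with mean $\Theta y_t$ and some $2\times2$ covariance $\Omega$.

If $j\to i$ with weight $w_0$, then $\Theta$ has rows $(r_j,\ r_i+w_0r_j)$, and

$$\Lambda_j=\Omega_{jj},\qquad w_0=\Omega_{ij}/\Omega_{jj},\qquad\Lambda_i=\Omega_{ii}-\Omega_{ij}^2/\Omega_{jj}.$$

If $i\to j$ with weight $w_1$, then $\Theta$ has rows $(r_j+w_1r_i,\ r_i)$, and the same formulae hold with $i$ and $j$ exchanged.

Consider the box

$$\Omega_{ii},\Omega_{jj}\in[5/4,3/2],\qquad\Omega_{ij}\in[3\nu/2,2\nu].$$

On it, the densities of $\Omega$ under the two directions are $1/(\nu\Omega_{jj})$ and $1/(\nu\Omega_{ii})$. The two laws of $\Omega$ therefore share mass at least $1/48$ there. Reveal $\Omega$, and suppose it lies in the box. Then $w_0,w_1\le2\nu$ are fixed, and $r_i,r_j$ keep their original law.

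Let $\mathcal A=\int\sqrt{dQ_0\,dQ_1}$ be the affinity between the resulting laws $Q_0,Q_1$ of the pair's data. Affinity can only decrease when more is revealed. We bound it in two ways.

*Few neurons.* Reveal $\Theta$. This also covers $T=\infty$, since the core and the matrices $\Theta,\Omega$ of all pairs determine the recorded covariance.

The density $\mu$ of one incoming weight satisfies

$$\big\|\sqrt{\mu(\cdot-x)}-\sqrt\mu\,\big\|_2^2\le\frac{\pi^2Nx^2}{4g^2}.$$

This follows by differentiating the square root of the $\cos^2$ density, since convolution cannot increase the distance.

An incoming weight has second moment at most $2g^2/N$. So under either direction, the law of one column of $\Theta$ is within squared Hellinger distance $O(\nu^2)$ of $\mu\otimes\mu$. The columns are independent, and hence $\mathcal A\ge e^{-O(\nu^2n)}$.

*Few windows.* Reveal $r_i$ and $r_j$ instead. The two laws are then Gaussian with the same covariance. Their relative entropy, averaged over $r_i,r_j$, is

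$$\lesssim\nu^2\sum_t\mathbb E\big[(r_i\cdot y_t)^2+(r_j\cdot y_t)^2\big]\lesssim\frac{\nu^2}N\sum_t\|y_t\|^2\lesssim\nu^2fT.$$

Jensen's inequality gives $\mathcal A\ge e^{-O(\nu^2fT)}$.

**Conclusion.** By Cauchy–Schwarz, $\int\min(dQ_0,dQ_1)\ge\mathcal A^2/2$. The best possible error probability for the direction is therefore at least

$$\varepsilon_*=\frac1{192}\exp\big[-O\big(\nu^2\min(n,fT)\big)\big].$$

This proves (a).

Under the hypotheses of (b), with $b$ small, we have $\varepsilon_*\gtrsim N^{-1/8}$. With probability $1-o(1)$, the number $m$ of pairs with exactly one synapse satisfies $m\gtrsim np\ge N^{1/4}$. By conditional independence, any method orients all of them with probability at most $(1-\varepsilon_*)^m\to0$. An estimator with maximal error below $\nu/2$ would orient all of them. This proves (b). ∎
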